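# Primal–Dual Splitting Identifies the Support in Θ(√log n) Iterations for Gaussian Compressed Sensing at Small Linear Sparsity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Primal–Dual (PD) splitting identifies the active manifold of a low complexity regularizer in finite time when its limit is non-degenerate. The available bounds on that time depend on this unknown limit. We determine the order of the identification time for basis pursuit with an $m\times n$ Gaussian matrix. We assume that $m$ is proportional to $n$, that the sparsity is a sufficiently small fixed fraction of $m$, and that the non-zero entries are bounded above and away from zero. PD starts at zero, with any fixed admissible step-sizes. With probability tending to one, the limit is non-degenerate with margin $\exp(-\Theta(\sqrt{\log n}))$, and the identification time is $\Theta(\sqrt{\log n})$. At that time the Euclidean error is still at least $n^{1/2-o(1)}$.**

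## I. Introduction

Let $x^\star\in\mathbb R^n$ be sparse with support $S$, let $L\in\mathbb R^{m\times n}$ and $b=Lx^\star$. Basis pursuit seeks to recover $x^\star$ by solving

$$\min_{x\in\mathbb R^n}\max_{v\in\mathbb R^m}\ \|x\|_1+\langle Lx-b,v\rangle. \tag{1}$$

We study the PD iteration of [3], started from $x_0=0$, $v_0=0$:

$$\left\lfloor\begin{aligned}x_{k+1}&=\mathrm{prox}_{\tau\|\cdot\|_1}(x_k-\tau L^*v_k),\\ v_{k+1}&=v_k+\sigma\big(L(2x_{k+1}-x_k)-b\big).\end{aligned}\right. \tag{2}$$

If $\sigma\tau\|L\|^2<1$, the iterates converge to a saddle point. The iteration map is then firmly non-expansive for the squared norm $\|x\|^2/\tau-2\langle Lx,v\rangle+\|v\|^2/\sigma$ [4].

Using partial smoothness [5], Liang, Fadili and Peyré [1], [2] proved that PD identifies the active manifolds after finitely many iterations. For (1) it then converges at an explicit linear rate. They assume that the limit $(x^\star,v^\star)$ is non-degenerate, which here means

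$$\Delta\stackrel{\rm def}{=}1-\max_{j\notin S}|(L^*v^\star)_j|>0. \tag{3}$$

Two questions remain. The dual solution is typically not unique, so does the one selected by PD satisfy (3)? And how many iterations does identification take?

Demanet and Zhang [6] obtained the eventual rate of Douglas–Rachford on (1), leaving the transient aside. Lu and Yang [7] and Díaz et al. [8] bounded the time needed to identify the strictly complementary indices. Liu, Lu and Ge [9] proved full identification on linear programs without non-degeneracy. Their bound is the time at which the Euclidean error falls below the smallest positive entry or slack of the limit. These works do not estimate that slack as a function of the dimension. Fast rates are known for restarted methods in sparse recovery [10], [11], but they control errors rather than supports.

We answer both questions for Gaussian $L$ when $|S|$ is a small fixed fraction of $m$. In this regime the Lasso is not sign consistent [12], and PD itself makes a number of false detections proportional to $n$ (Lemma V.2). We show that the last one disappears after $\Theta(\sqrt{\log n})$ iterations.

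## II. Identification Time of PD

Fix $\kappa\ge1$, $\sigma,\tau>0$ and $0<\mu_-\le\mu_+$. We assume the following.

- **(A.1)** $L$ has independent $\mathcal N(0,1/m)$ entries, and $m\le n\le\kappa m$.
- **(A.2)** $\sigma\tau(1+\sqrt\kappa)^2<1$.
- **(A.3)** $x^\star$ is deterministic, $s=|S|\in[\varepsilon m/2,\varepsilon m]$, and $\mu_-\le|x_j^\star|\le\mu_+$ on $S$.

Assumption (A.2) is the high-dimensional form of $\sigma\tau\|L\|^2<1$.

**Definition II.1.** The *identification time* $K_{\rm id}$ is the least $K$ such that $\mathrm{sign}(x_k)=\mathrm{sign}(x^\star)$ for all $k\ge K$.

**Theorem II.2 (Identification time).** *There are $\varepsilon_0,c,C>0$, depending only on $\kappa,\sigma,\tau,\mu_\pm$, with the following property. Fix $\varepsilon\in\,]0,\varepsilon_0]$ and assume (A.1)–(A.3). With probability $1-O(1/n)$ as $n\to\infty$, $x^\star$ is the unique primal solution, $x_k\to x^\star$, and:*

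1) *The identification time satisfies*
$$\frac12\sqrt{\frac{\log n}{\log(1/\varepsilon)}}\ \le\ K_{\rm id}\ \le\ C\sqrt{\log(1/\varepsilon)\log n}. \tag{4}$$

2) *The limit is non-degenerate, with*
$$e^{-C\sqrt{\log(1/\varepsilon)\log n}}\le\Delta\le e^{-c\sqrt{\log n/\log(1/\varepsilon)}}.$$

3) *For $C\le k\le\log n$, we have $\|x_k-x^\star\|\ge\tau\varepsilon^k\sqrt m$.*

Thus the hypothesis of [1] holds with high probability, and its linearized iteration is exact after $O(\sqrt{\log n})$ steps. By 3), any argument that waits for a bounded Euclidean error needs $\Omega(\log n)$ steps, so it cannot give (4).

The proof follows one coordinate at a time.

- Each coordinate obeys a scalar PD iteration, forced by damped oscillations (Section III). This is a leave-one-out argument in the spirit of [13].
- A coordinate that is nearly degenerate at time $K$ must have been exponentially close to its threshold at order $K$ earlier times (Section IV).
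- Gaussian conditioning [14], [15] bounds the probability of this by $e^{-c_\varepsilon K^2}$ (Sections V and VI). A lower bound of the same form is proved in Section VII.

The second step is a quantitative counterpart, with forcing, of the positivity argument of [9] for exactly degenerate indices. A related mechanism gives quadratic exponents for the persistence of Gaussian processes with a spectral gap [16].

**Conventions.** Put $\beta=\sqrt\varepsilon$. Constants $c,C$ do not depend on $\beta$ or $n$, while $c_\beta,C_\beta$ may depend on $\beta$. We take $\beta$ small, and then $n$ large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. We denote by $\Omega$ the intersection of the w.o.p. events introduced below; it holds w.o.p.

## III. Dynamics of a Single Coordinate

### A. Notation

Let $\gamma=\sigma\tau<1/4$ and $\mu=\min\{\sigma\mu_-,1\}$. Dividing $x$ by $\tau$ reduces the step-sizes to $(1,\gamma)$, and then $\gamma|x_j^\star|\ge\mu$ on $S$. Set

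$$e=\mathrm{sign}(x^\star),\quad h_k=x_k-x^\star,\quad y_k=-L^*v_k,\quad t_k=x_k+y_k,\quad g_{k+1}=t_k-x_{k+1}.$$

Then $g_{k+1}\in[-1,1]^n$ and $x_1=0$. For $k\ge1$, with soft-thresholding at level 1,

$$x_{k+1}=\mathrm{soft}(t_k),\qquad v_k=\gamma Lp_k,\qquad p_k=h_k+\sum_{l=2}^kh_l. \tag{5}$$

On the convex set $\{\gamma\|L\|^2\le1\}$, induction gives $\|h_k\|+\|v_k\|\le C^k\sqrt n$ and shows that $t_k$ is a $C^k\sqrt n$-Lipschitz function of $L$. Standard singular value bounds [17] give, w.o.p.,

$$\gamma\|L\|^2\le1-c,\qquad\|L_S^*L_S-\mathrm{Id}\|\le3\beta,\qquad \sigma_{\min}(L_T)\ge\tfrac12\ \text{ for all }|T|\le2s. \tag{6}$$

### B. The decoupled iteration

Bars denote the sequences generated by (5) with $L=\mathrm{Id}$. Each coordinate then follows a scalar PD map, and $\bar t_{k,j}=0$ for $j\notin S$.

**Lemma III.1.**

1) *For $j\in S$, we have $e_j\bar t_{k,j}\ge0$. Once this quantity is at least $1-\mu/2$, it is at least $1+\mu/2$ at all later times. The latter bound holds for all $k\ge k_0=\lfloor1/\mu\rfloor+2$.*

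2) *In the PD norm, the scalar map contracts the distance of $(x,y)$ to $\{x_j^\star\}\times\partial|\cdot|(x_j^\star)$ by a uniform factor $\rho_1<1$.*

*Proof.* Drop the index $j$.

1) Suppose $x^\star>0$. Up to and including the first $k$ with $\bar t_k>1$, we have $\bar t_k=k\gamma x^\star$. At that $k$, $\bar h_k=-x^\star$ and $\bar h_{k+1}=-x^\star+d$ with $0<d\le\gamma x^\star$.

While $\bar x$ stays positive, $\bar h_{l+1}=(1-\gamma)(2\bar h_l-\bar h_{l-1})$. This recurrence multiplies
$$E_l=\gamma\bar h_l^2+(1-\gamma)(\bar h_l-\bar h_{l-1})^2$$
by $1-\gamma$. Since $E_{k+1}\le\gamma (x^\star)^2$, its solution satisfies $|\bar h_{l+1}|\le\sqrt{1-\gamma}\,x^\star$ for $l>k$. So $\bar x$ does stay positive, and $\bar t_l-1=\bar x_{l+1}\ge\gamma x^\star/2$ for $l>k$. The claims follow.

2) Consider a step $(h,y)\mapsto(h^+,y^+)$ of length $r$. The dual update gives $|h^+|\le Cr$. The subgradient $g^+=y-(h^+-h)$ is within $2|h^+|/|x^\star|$ of $\partial|\cdot|(x^\star)$ if $x^\star\neq0$, and belongs to that set otherwise. Hence the new distance is at most $Cr$. By firm non-expansiveness, the squared distance decreases by at least $r^2$. ∎

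From now on, fix $\sqrt{1-\gamma}<\rho_0<\rho<1$ with $\rho>\rho_1$.

### C. Margins and defects

Define the *margin* $d_j$ and, for $l\ge2$, the *defect* $f_l$ by

$$d_j(t)=1-|t|,\ \ f_{l,j}=x_{l,j}\quad(j\notin S),\qquad d_j(t)=e_jt-1,\ \ f_{l,j}=g_{l,j}-e_j\quad(j\in S).$$

The number $f_{k+1,j}$ is a 1-Lipschitz function of $t_{k,j}$, of modulus at most $(-d_j(t_{k,j}))_+$. A positive margin gives $\mathrm{sign}(x_{k+1,j})=e_j$.

Let $\eta_k=\frac\mu4\rho^{k/2}$. Let $A_k=S^c$ for $k<k_0$, and $A_k=\{1,\dots,n\}$ otherwise. Put

$$N_k^2=\sum_{j\in A_k}\big(\eta_k-d_j(t_{k,j})\big)_+^2,\qquad \mathcal G_K=\Omega\cap\{N_k\le\beta^{100k}\sqrt n\ \text{ for }1\le k<K\}.$$

Then

$$\|f_{k+1}|_{A_k}\|\le N_k,\qquad|A_k\cap\operatorname{supp}f_{k+1}|\le N_k^2/\eta_k^2. \tag{7}$$

Call a time $k\ge1$ *$K$-regular* if $f_l=0$ for $K<l\le k$. In particular, every $k\le K$ is $K$-regular.

### D. Waves

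Polynomials act on sequences by forward shifts: $(P\theta)_k=\sum_iP_i\theta_{k+i}$. The characteristic polynomial

$$\chi(\zeta)=\zeta^2-2(1-\gamma)\zeta+1-\gamma$$

has no real root. By Pólya's theorem [18, §2.24], there is $r$ such that, with $\Theta=(1+\zeta)^r$, all coefficients of $\Theta\chi$ are positive. Let $\Pi$ be a multiple of $\Theta\chi$ whose coefficients are all at least 1.

**Definition III.2.** A *wave born at $l$* is a convergent sequence $\theta$ that vanishes before time $l$. With $\tilde\theta_k=\theta_k-\theta_\infty$, its *size* is

$$[\theta]=|\theta_l|+|\theta_\infty|+\sum_{J\ge0}\sum_{k>l}\beta^{-J/2}\rho_0^{\,l-k}\,|(\Pi^J\tilde\theta)_k|.$$

For sequences of vectors or matrices, use the Euclidean or operator norm.

**Proposition III.3.** *There are random variables $U_j\ge1$, with $\mathbb P(U_j>u)\le Ce^{-cu^2}$, such that the following holds on $\mathcal G_K$ for $K\le(\log n)^{2/3}$. For every $j$ there are waves $\theta^{(l)}$, born at $l\ge1$, such that for every $K$-regular $k$,*

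$$y_{k,j}=-\gamma p_{k,j}+\sum_{l\le k}\theta^{(l)}_k,\qquad\sum_{l\le k}\rho^{-l}[\theta^{(l)}]\le C\sqrt\beta\,U_j, \tag{8}$$

$$[\theta^{(l)}]\le C\beta^2|h_{l,j}|+CU_j\beta^{49(l-1)}\qquad(k_0<l\le K), \tag{9}$$

$$|t_{k,j}-\bar t_{k,j}|\le C\sqrt\beta\,U_j,\qquad|t_{k,j}-t_{\infty,j}|\le CU_j\rho^k. \tag{10}$$

*Here $t_{\infty,j}=x_j^\star+e_j$ for $j\in S$. For $j\notin S$ it depends on $K$, and is defined by*

$$t_{\infty,j}=-\gamma\sum_{l=2}^Kx_{l,j}+\sum_{l\le K}\theta_\infty^{(l)}.$$

*Proof. Step 1: superposition.* Let $a$ be the $j$-th column of $L$. Put $S'=S\setminus\{j\}$ and $B=\gamma L_{S'}L_{S'}^*$, and let $P$ be the projector onto the range of $B$. Write $h_k=h_k'+o_k$, where $h'_k$ is the part supported in $S'$. With $u_k=\gamma Lh_k'$ and $v'_k=v_k+L_{S'}(L_{S'}^*L_{S'})^{-1}e_{S'}$, we have for $k\ge1$

$$\begin{aligned}u_{k+1}&=u_k-Bv'_k-\gamma L_{S'}f_{k+1,S'},\\ v'_{k+1}&=v'_k+2u_{k+1}-u_k+\gamma L(2o_{k+1}-o_k).\end{aligned}$$

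This is a linear system. Its inputs at time $l$ are the scalar $h_{l,j}$ and the vector $\varphi_l$, obtained from $f_l$ by deleting coordinate $j$. They act only at times $l$ and $l+1$.

On $\ker B$, the free evolution keeps $v'$ constant. On an eigenspace with eigenvalue $\lambda\ne0$, it is given by
$$M_\lambda=\begin{pmatrix}1&-\lambda\\1&1-2\lambda\end{pmatrix},$$
where $|\lambda-\gamma|\le3\beta$ by (6). The matrix $M_\gamma$ has characteristic polynomial $\chi$ and spectral radius $\sqrt{1-\gamma}$. Therefore $\|\Pi(M_\lambda)\|\le C\beta$ and $\sum_i\rho_0^{-i}\sup_\lambda\|M_\lambda^i\|\le C$. It follows that

$$v=V^{(1)}+\sum_{l\ge2}\Phi^{(l)}\varphi_l+(\text{response to the }h_{l,j}).$$

Here $V^{(1)}$ is born at 1 and has size at most $C\sqrt s$. The matrix waves $\Phi^{(l)}$ are shifts of one another, of size at most $C$. None of them depends on $a$.

The $\ker B$ component of the last term is $\gamma p_{k,j}(\mathrm{Id}-P)a$. W.o.p., $\|Pa\|^2\le2\beta^2$ and $|\|a\|^2-1|\le\beta^2$. So this term contributes to $y_{k,j}=-a^*v_k$ the quantity $-\gamma p_{k,j}$, plus waves of size at most $C\beta^2|h_{l,j}|$. This gives the identity in (8).

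*Step 2: leaving coordinate $j$ out.* Run (5) with coordinate $j$ and column $a$ deleted. Its sequences $t^0_k,\varphi^0_l$ are independent of $a$. The true iteration on the other coordinates is this one, with errors $\gamma a(2h_{k+1,j}-h_{k,j})$ in the dual update. Non-expansiveness gives, on these coordinates,

$$\|\varphi_l-\varphi_l^0\|\le\|t_{l-1}-t^0_{l-1}\|\le CH_l,\qquad H_l=\sum_{0\le i<l}|h_{i,j}|. \tag{11}$$

Put $V^{(l)}=\Phi^{(l)}\varphi^0_l$ for $l\ge2$. Let $U_j$ be the least $u\ge1$ such that
$$[a^*V^{(l)}]\le u\,l\,[V^{(l)}]/\sqrt m\qquad\text{for all }l\ge1.$$
If the other columns already violate (6), set $U_j=1$. Given those columns, $a\mapsto[a^*V^{(l)}]$ is $[V^{(l)}]$-Lipschitz, with mean at most $[V^{(l)}]/\sqrt m$. Gaussian concentration and a sum over $l$ give the tail bound for $U_j$. In particular, $\max_jU_j\le\log n$ w.o.p.

By Definition III.2, $[a^*\Phi^{(l)}\varphi]=\sum_\alpha|a^*\Psi_\alpha\varphi|$ for matrices $\Psi_\alpha$ independent of $a$ and $l$, with $\sum_\alpha\|\Psi_\alpha\|\le C$. Concentration gives $\sum_\alpha\|\Psi_\alpha^*a\|_4\le Cn^{-1/4}$ w.o.p. By Hölder's inequality, for *every* $\varphi$,

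$$[a^*\Phi^{(l)}\varphi]\le C(|\operatorname{supp}\varphi|/n)^{1/4}\|\varphi\|. \tag{12}$$

Suppose $2\le l\le K$ and $H_l\le\log^2n$. By (11), the leave-one-out version of $N_{l-1}$ is at most $2\beta^{100(l-1)}\sqrt n$. Hence (7) controls the norm of $\varphi_l^0$ and the supports of $\varphi_l,\varphi_l^0$. For $l\le k_0$, their parts on $S$ have norm at most $2\sqrt s$ and at most $s$ non-zero entries. Applying (12) to $\varphi_l-\varphi_l^0$ yields

$$[\theta^{(l)}]\le C\beta^2|h_{l,j}|+\omega_l(U_j+H_l),\qquad\omega_l=\begin{cases}C\sqrt\beta,&l\le k_0,\\ \beta^{49(l-1)},&l>k_0.\end{cases} \tag{13}$$

This also holds for $l=1$. For $K<l\le k$ it holds because $\varphi_l=0$.

*Step 3: stability.* By the identity in (8), $(x_{k,j},y_{k,j})$ follows the scalar PD map, with an error in $y_{k,j}$ of at most $C\sum_{l\le k}\rho_0^{k-l}[\theta^{(l)}]$. Let $D_k$ be the distance in Lemma III.1, and $Z_k=\sum_{l=1}^k\rho^{-l}D_l$. Since $H_l\le C(1+Z_{l-1})$, that lemma and (13) give

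$$Z_k\le C+C\sum_{l\le k}\rho^{-l}[\theta^{(l)}],\qquad\sum_{l\le k}\rho^{-l}[\theta^{(l)}]\le C\sqrt\beta\,(U_j+Z_k).$$

Hence $Z_k\le CU_j$. In particular $H_{k+1}\le\log^2n$, so the proviso of (13) holds by induction on $k$. This proves (8) and (9).

Summing the errors and using non-expansiveness proves the first bound in (10). For $j\in S$, the second follows from $D_k\le CU_j\rho^k$. For $j\notin S$, it follows from the same estimate, (8), and

$$y_{k,j}-t_{\infty,j}=-\gamma x_{k,j}+\gamma\sum_{k<l\le K}x_{l,j}+\sum_{l\le K}\tilde\theta^{(l)}_k. \tag{14}$$

∎

## IV. Rigidity of Nearly Degenerate Coordinates

The filter $w=\Theta\Pi^J$ has positive coefficients, yet it almost annihilates old waves. Write $W_i=w_0+\dots+w_i$.

**Lemma IV.1.** *For a wave $\theta$ born at $l$, with $C$ independent of $J$,*

$$|(w\tilde\theta)_k|\le C\beta^{J/2}[\theta]\quad(l<k),\qquad|(w\tilde\theta)_k|\le CW_{l-k}[\theta]\quad(l\ge k).$$

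*Proof.* The first bound follows from Definition III.2. For the second, put $i=l-k$. The terms with coefficients $w_0,\dots,w_i$ contribute at most $W_i[\theta]$. The others sum to $(R\tilde\theta)_{l+1}$, where $R(z)$ is the coefficient of $\zeta^i$ in

$$\frac{w(\zeta)-w(z)}{\zeta-z}=\Theta(\zeta)\frac{\Pi(\zeta)-\Pi(z)}{\zeta-z}\sum_{b=0}^{J-1}\Pi(\zeta)^{J-1-b}\Pi(z)^b+\frac{\Theta(\zeta)-\Theta(z)}{\zeta-z}\Pi(z)^J.$$

Expand the two divided differences on the right in powers of $z$. The resulting polynomials in $\zeta$ are dominated coefficientwise by $C\Pi$ and $C\Theta$ respectively. Moreover $\Theta\Pi^{b}\le w$ coefficientwise for $b\le J$, because $\Pi(0)\ge1$. Thus $R(z)=\sum_{a,b}c_{a,b}z^a\Pi(z)^b$ with $|c_{a,b}|\le Cw_i$. Hence $|(R\tilde\theta)_{l+1}|\le Cw_i[\theta]$. ∎

For $K\ge\beta^{-1/2}$, define

$$q=q(K)=\Big\lfloor\frac{K\log(1/\rho)}{172\log(1/\beta)}\Big\rfloor.$$

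Then $\eta_K\le\beta^{86q}$ and $q\ge cK/\log K$.

**Proposition IV.2.** *Let $\beta^{-1/2}\le K\le(\log n)^{2/3}$ and $j\notin S$. On $\mathcal G_K$, if $U_j\le K$ and $\pm t_{\infty,j}>1-2\eta_K$, then*

$$|y_{k,j}\mp1|\le\beta^{42k}\qquad\text{for all }q<k\le2q.$$

*Proof.* By symmetry take the upper sign, and drop $j$. By (10), $t_l>0$ for $q\le l\le K$. So $x_l\ge0$ for $q<l\le K$.

Put $X_k=\sum_{l=k}^Kx_l$. Substituting $y_k=x_{k+1}-x_k+g_{k+1}$ in (14) gives, for $q<k<K$,

$$(1-g_{k+1})+(\chi X)_k=(1-t_\infty)-\sum_{l\le K}\tilde\theta_k^{(l)}. \tag{15}$$

Fix $k\in\,]q,2q]$ and apply $w=\Theta\Pi^J$, with $J=86k$, to (15). For small $\beta$ the window of the filter ends before $K$. The sequences $1-g$ and $X$ are non-negative. Also $w\chi\ge cw$ coefficientwise, since $\Theta\chi\ge c\Theta$. The left side is therefore at least

$$(1-g_{k+1})+c\sum_{l=k}^KW_{l-k}x_l.$$

By Lemma IV.1, (8), (9) and $w(1)\le C^k$, the right side is at most

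$$C^k\eta_K+CK\beta^{43k}+C^kK\beta^{49(k-1)}+C\beta^2\sum_{l=k}^KW_{l-k}x_l.$$

The last term is absorbed by the left side. Since $W_i\ge1$, $\eta_K\le\beta^{43k}$, $K\le2^k$ and $k\ge9$, we obtain

$$|y_k-1|\le(1-g_{k+1})+x_k+x_{k+1}\le C^k\beta^{43k}\le\beta^{42k}.\qquad∎$$

## V. Innovations of the Iterates

Let $(\hat h_k)$ and $(\hat v_k)$ be the Gram–Schmidt orthonormalizations of $(h_k)_{k\ge1}$ and $(v_k)_{k\ge1}$. Define the *innovations* $\iota_k=\langle h_k,\hat h_k\rangle$ and $\nu_k=\langle v_k,\hat v_k\rangle$. If one vanishes, choose the new orthonormal vector by any measurable rule. Let $P_k$ be the projector onto $\mathrm{span}(\hat h_1,\dots,\hat h_k)$.

The algorithm reveals $L\hat h_1,L^*\hat v_1,L\hat h_2,\dots$ in turn. We use the Gaussian conditioning lemma [14], [15]: given the past, the compression of $L$ to the orthogonal complements of the queried vectors still has independent $\mathcal N(0,1/m)$ entries. On an enlarged probability space, this gives

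$$L^*\hat v_k=z_k+(\mathrm{Id}-P_k)\xi_k. \tag{16}$$

Here $z_k\in\operatorname{ran}P_k$ is determined by the past, and $\xi_k\sim\mathcal N(0,\mathrm{Id}_n/m)$ is independent of the past. The analogous statement holds for $L\hat h_k$.

We also use the small ball bound

$$\mathbb P\big(\|P_F(z+\xi)\|\le u\sqrt{d/m}\big)\le(Cu)^d. \tag{17}$$

It holds for $\xi\sim\mathcal N(0,\mathrm{Id}/m)$, any fixed $z$, and any fixed subspace $F$ of dimension $d$.

**Lemma V.1.** *Fix $\alpha\in\,]0,1]$. W.o.p., the following holds for all $k\le\log n$. First, $\nu_k\ge c\iota_k$. Second, for every set $I$ on which $x_{k+1}$ has no zero,*

$$\mathrm{dist}\big(h_{k+1}|_I,\ \mathrm{span}\{h_l|_I:l\le k\}\big)\ge\begin{cases}c_\alpha\nu_k&\text{if }|I|\ge\alpha n,\\ c_\alpha\beta\nu_k&\text{if }I\subset S,\ |I|\ge\alpha s.\end{cases}$$

*Proof.* The vector $v_k$ is a known vector plus $\gamma\iota_kL\hat h_k$ or $2\gamma\iota_kL\hat h_k$. So (17) gives the first claim.

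For the second, fix $I$ and the signs of $x_{k+1}$ on $I$. On $I$, $h_{k+1}$ is then a known vector minus $\nu_k(\mathrm{Id}-P_k)\xi_k$. Apply (17) to the space of vectors supported in $I$ and orthogonal to $\hat h_1,\dots,\hat h_k$, whose dimension is at least $|I|/2$. Take $u=u(\alpha)$ small enough to allow a union bound over the $3^n$, respectively $3^s$, choices of set and signs. ∎

**Lemma V.2.**

1) *For each fixed $k$ there is $c_{\beta,k}>0$ such that, w.o.p., $\iota_k,\nu_k\ge c_{\beta,k}\sqrt m$, and $x_{k+1}$ has at least $c_{\beta,k}n$ non-zero entries outside $S$.*

2) *On $\mathcal G_K$ with $K\le\log n$, we have $\iota_k,\nu_k\ge\beta^{2k}\sqrt m$ for $k_0<k\le K$.*

*Proof.* 1) We use induction, starting from $\iota_1=\|x^\star\|$. The bound on $\iota_k$ gives the bound on $\nu_k$. By (16), $t_k=z-\nu_k\xi_k+\nu_kP_k\xi_k$, with $z$ determined by the past. W.o.p., $\|z\|\le C^k\sqrt n$ and $\nu_k\|P_k\xi_k\|\le C^k\log n$.

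At least $n/4$ indices outside $S$ thus have $|z_i|\le2C^k$. Given the past, each of them independently satisfies $z_i-\nu_k\xi_{k,i}\ge2$ with probability bounded below. So w.o.p. a positive fraction of them are non-zero in $x_{k+1}$. Lemma V.1 now bounds $\iota_{k+1}$.

2) We first find one early innovation that is only polynomially small in $\beta$. For $k\le k_0$, (7) shows that the part of $p_k$ outside $S$ has norm at most $\beta^2\sqrt s$. By (5), (6) and induction,
$$\|(t_k-\bar t_k)_S\|+\|p_k-\bar p_k\|\le C\beta\sqrt s\qquad(k\le k_0).$$
So at least $s/2$ indices of $S$ satisfy $|t_{k,i}-\bar t_{k,i}|\le\mu/4$ for all $k\le k_0$. By Lemma III.1 and the pigeonhole principle, there are $k'\in[1,k_0]$ and $I\subset S$, with $|I|\ge s/(2k_0)$, such that on $I$

$$x_l=0\quad(l\le k'),\qquad\mathrm{sign}(x_l)=e\quad(k'<l\le k_0+1).$$

On $I$ we have $p_{k'}=-k'x^\star$, and hence

$$h_{k'+1}=(\gamma k'-1)x^\star-e-\gamma(L^*L-\mathrm{Id})\bar p_{k'}+(\text{a vector of norm at most }C\beta^2\sqrt s).$$

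Let $F$ be the space of vectors supported in $I$ and orthogonal to $x^\star,e,\bar p_{k'}$. It is orthogonal to $h_1,\dots,h_{k'}$. Each $\bar p_k$ is deterministic, so modulo $\bar p_k$ the vector $L^*L\bar p_k$ is $\|L\bar p_k\|$ times an independent $\mathcal N(0,\mathrm{Id}/m)$ vector. By (17) and a union bound over $(k',I)$, w.o.p.
$$\|P_FL^*L\bar p_{k'}\|\ge c\beta\|\bar p_{k'}\|.$$
Since $\|\bar p_{k'}\|\ge\|x^\star_I\|-C\beta\sqrt s\ge c\sqrt s$, we get $\iota_{k'+1}\ge c\beta^2\sqrt m$.

For $k'<k<K$, the vector $x_{k+1}$ has at least $s/(2k_0)$ non-zero entries in $S$. This follows from the choice of $I$ if $k\le k_0$, and from the bound on $N_k$ otherwise. Lemma V.1 gives $\iota_{k+1}\ge c\beta\iota_k$. Thus $\iota_k,\nu_k\ge(c\beta)^k\sqrt m$ for $k_0<k\le K$. ∎

## VI. Proof of the Upper Bound

Let $K_+$ be the first $K\ge\beta^{-1/2}$ for which $\beta^{q(K)^2}\le n^{-1/20}$. Then $K_+\le C\sqrt{\log(1/\beta)\log n}$. Moreover $\beta^{q(K)^2}\ge n^{-1/20-o(1)}$ for $K\le K_+$.

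Call $j$ *$K$-bad* if $U_j>K$, or if $j\notin S$ and $|t_{\infty,j}|>1-2\eta_K$.

**Lemma VI.1.** *For $\beta^{-1/2}\le K\le K_+$ and every $j$,*
$$\mathbb P(\mathcal G_K,\ j\text{ is }K\text{-bad})\le3\beta^{40q^2}.$$

*Proof.* First, $\mathbb P(U_j>K)\le Ce^{-cK^2}\le\beta^{40q^2}$. Now work on $\mathcal G_K\cap\{U_j\le K\}$, with $j\notin S$ and $q<k\le2q$.

By Lemma V.2, the product of the singular values of $[h_1\cdots h_k]$ is
$$\prod_{l\le k}\iota_l\ge c_\beta\beta^{k(k+1)}m^{k/2}.$$
The largest is at most $C^k\sqrt m$, so the smallest is at least $c_\beta\beta^{5q^2}\sqrt m\ge n^{1/4-o(1)}$. By (10), the $j$-th row of this matrix has norm at most $CK$. So $\|P_k\delta_j\|=o(1)$, where $\delta_j$ is the $j$-th basis vector. Hence the event

$$\mathcal E_k=\{\nu_k\ge\beta^{2k}\sqrt m,\ \ \|(\mathrm{Id}-P_k)\delta_j\|\ge1/2\}$$

holds. By Proposition IV.2, if $j$ is bad then, for one of the two signs, we are in

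$$\bigcap_{q<k\le2q}\big(\mathcal E_k\cap\{|y_{k,j}\mp1|\le\beta^{42k}\}\big).$$

We bound the unconditional probability of this event. The event $\mathcal E_k$ is determined before $L^*\hat v_k$ is revealed. On it, by (16), $y_{k,j}$ is conditionally Gaussian with standard deviation at least $\beta^{2k}/2$. Each of the $q$ successive conditional probabilities is thus at most $2\beta^{40k}\le\beta^{40q}$. ∎

On $\mathcal G_K$, an index that is not $K$-bad has $d_j(t_{\infty,j})\ge2\eta_K$. Since $CK\rho^K\le\eta_K$ for $K\ge\beta^{-1/2}$, (10) then gives

$$d_j(t_{k,j})\ge\eta_K\qquad\text{for every }K\text{-regular }k\ge K. \tag{18}$$

**Lemma VI.2.** *$\mathcal G_{K_+}=\Omega$.*

*Proof.* The function $N_K$ is $C^K\sqrt n$-Lipschitz on $\{\gamma\|L\|^2\le1\}$. Extend it to all matrices with the same constant. By Gaussian concentration, w.o.p. it lies within $C^K\log n$ of its median, for all $K\le K_+$.

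We have $\mathcal G_1=\Omega$. Suppose $\mathcal G_K=\Omega$ with $K<K_+$, and put
$$\pi_K=\max_{j\in A_K}\mathbb P\big(\Omega,\ d_j(t_{K,j})<\eta_K\big).$$
Lemma III.1 gives $d_j(\bar t_{K,j})\ge\mu/2$ on $A_K$. The first bound in (10) therefore gives $\pi_K\le Ce^{-c/\beta}$. When $K\ge\beta^{-1/2}$, (18) and Lemma VI.1 give $\pi_K\le3e^{-cK^2/\log(1/\beta)}$.

Each term of $N_K^2$ is at most $CU_j^2$. Using the first estimate for $K<\beta^{-1/2}$ and the second otherwise, Cauchy–Schwarz yields

$$\mathbb E[N_K^2\mathbf 1_\Omega]\le Cn\sqrt{\pi_K}\le\tfrac1{16}\beta^{200K}n.$$

By Markov's inequality, the median of $N_K$ is at most $\frac12\beta^{100K}\sqrt n$. Since $C^K\log n=n^{o(1)}$, it follows that $N_K\le\beta^{100K}\sqrt n$ on $\Omega$. ∎

Take $K=K_+$, so that $\beta^{40q^2}\le n^{-2}$. With probability $1-O(1/n)$, $\Omega$ holds and no index is bad. Call this event $\Omega'$.

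On $\Omega'$, (18) shows that if $k\ge K_+$ is regular, then $f_{k+1}=0$. So $k+1$ is regular too. By induction, (18) holds for all $k\ge K_+$, and $K_{\rm id}\le K_++1$.

By (10), $x_k\to x^\star$, $-L_S^*v^\star=e_S$, and $\Delta\ge2\eta_{K_+}$. This strict certificate and the injectivity of $L_S$ imply that $x^\star$ is the unique solution. Finally, $N_k=0$ for $k\ge K_+$, so Lemma V.2 proves assertion 3) of Theorem II.2.

## VII. Proof of the Lower Bound

Work on $\Omega'$ and put
$$K=\Big\lfloor\sqrt{\log n/(8\log(1/\beta))}\Big\rfloor.$$
We find $j\notin S$ with $x_{K+1,j}\ne0$.

*Step 1: isolating $h_2$ and $h_3$.* We claim that for $l\in\{2,3\}$ there is $\psi_l\in\mathbb R^n$ such that

$$\|\psi_l\|\le C_\beta/\sqrt n,\qquad\langle\psi_l,h_k\rangle=\mathbf 1_{k=l}\quad\text{for all }k\ge1. \tag{19}$$

By Lemma V.2, $x_l$ has at least $c_\beta n$ non-zero entries outside $S$. By (7), there is a constant $k_1=k_1(\beta)$ such that at least half of these coordinates vanish at all times after $k_1$. Among them, a set $I$ of size at least $c_\beta3^{-k_1}n/2$ shares one sign history.

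Let $\Lambda\ni l$ be the set of times at which that history is non-zero. Then $h_k|_I=0$ for $k\notin\Lambda$. For $k\in\Lambda$, the vector $h_k|_I$ has norm at most $C_\beta\sqrt n$. By Lemmas V.1 and V.2, its distance to the span of its predecessors is at least $c_\beta\sqrt n$. As $|\Lambda|\le k_1$, the smallest singular value of this family is at least $c_\beta\sqrt n$. Its dual basis provides $\psi_l$.

*Step 2: a target trajectory.* By (7), the union $T$ of the supports of all the $h_k$ has at most $2s$ elements. By (6), there is $\bar a\in\mathbb R^m$ with $\|\bar a\|\le C_\beta/\sqrt n$ and $\gamma L^*\bar a=3\psi_2-4\psi_3$ on $T$. From (5) and (19),

$$(-\langle\bar a,v_k\rangle)_{k\ge1}=(0,-6,5,1,1,1,\dots). \tag{20}$$

Let $\Xi=\sum_{l\le K}\xi_l\hat v_l^{\,*}$, which has norm at most $C$ w.o.p. Its rows $\Xi_j$ lie in $V=\mathrm{span}(\hat v_1,\dots,\hat v_K)$. By (16), for $k\le K$,
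$$(L^*-\Xi)v_k\in\mathrm{span}(h_1,\dots,h_k).$$
By (19), the coefficient of $h_3$ in this vector is $\langle a',v_k\rangle$, where $a'=(L-\Xi^*)\psi_3$. It vanishes for $k<3$, and $\|a'\|\le C_\beta/\sqrt n$. Consequently, if $j\notin S$ and $x_{l,j}=0$ for all $l\le k$ other than $l=3$, then

$$y_{k,j}=-\langle\Xi_j+x_{3,j}a',v_k\rangle. \tag{21}$$

Put $\vartheta=\beta^{2K}/2$ and

$$\Xi^\circ=P_V\big((1-\vartheta)\bar a+(5-6\vartheta)a'-\hat v_K/\sqrt m\big),\qquad\|\Xi^\circ\|\le C_\beta/\sqrt m.$$

Suppose first that $\Xi_j=\Xi^\circ$. Then (20) and (21) give $t_{1,j}=0$ and $t_{2,j}=-6(1-\vartheta)$, so $x_{3,j}=-5+6\vartheta$. They give next $t_{3,j}=\vartheta$ and

$$t_{k,j}=1-\vartheta\quad(4\le k<K),\qquad t_{K,j}=1-\vartheta+\nu_K/\sqrt m\ge1+\vartheta.$$

Suppose now only that $\|\Xi_j-\Xi^\circ\|\le\beta^{3K}/\sqrt m$. By the same induction, each of these values changes by at most $C_\beta C^K\beta^{3K}\le\vartheta/2$. The coordinate still vanishes at times $4,\dots,K$, and it is non-zero at time $K+1$.

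*Step 3: some row is close to the target.* The coordinates of $\sqrt m\,\Xi_j$ in the basis $(\hat v_l)$ are $\sqrt m(\xi_{1,j},\dots,\xi_{K,j})$. For $j\notin S$, these are independent standard Gaussian vectors in $\mathbb R^K$.

Cover the ball of radius $C_\beta$ by at most $\beta^{-4K^2}\le\sqrt n$ balls of radius $\beta^{3K}/2$ centred in it. For large $K$, each has Gaussian measure at least $\beta^{4K^2}\ge n^{-1/2}$. The probability that one of them contains none of these vectors is at most $\sqrt n\,e^{-\sqrt n/2}$. So w.o.p. every point of the large ball is within $\beta^{3K}$ of one of them. This applies to the target, whatever its dependence on $L$.

Hence some $j\notin S$ has $t_{K,j}>1$, and $K_{\rm id}\ge K+2$. This is the lower bound in (4). For the same $j$, (10) applied with horizon $K_+$ gives $\Delta\le1-t_{\infty,j}\le CK_+\rho^K$. This completes the proof of Theorem II.2. ∎

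## VIII. Discussion

The theorem is asymptotic. The constant $\varepsilon_0$ is not explicit, and the proof of the lower bound requires very large $n$. The result concerns the exact zeros of the iterates, which is what the linearization in [1], [2] needs.

Small $\varepsilon$ is used essentially, in particular to start the induction of Lemma VI.2. We have not proved that the $\sqrt{\log n}$ law extends to the whole region of exact recovery, or to the group and nuclear norms considered in [1].
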